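# Re-Deciding What to Model: The Information Cost of a Moving Learning Target

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that cannot afford to learn its environment can learn a lossy compression of it, and can recompute that compression as its beliefs change. Value-equivalent sampling (VSRL), due to Arumugam and Van Roy, does so in every episode at a fixed distortion threshold. We ask how much information such an agent can collect about its successive targets when each of them is simple. For a fixed target the total never exceeds the target's rate, and the published analysis of VSRL asserts the same of recomputed targets. We show that the worst case over $K$ episodes instead grows like $\sqrt K$. If $N$ models cover the environment class at a slightly smaller distortion, the total is $O(\sqrt K\log N)$. There are deterministic bandits with $\log N=O(\log K)$ in which it is $K^{1/2-o(1)}$. Consequently, a bounded information ratio guarantees Bayesian regret of order $K^{3/4}$ beyond the distortion term, this exponent is sharp, and the published $\sqrt K$ guarantee is false. Finally, we show that allowing each target $\varepsilon$ excess nats brings the worst-case total to $\min\{\sqrt K,1/\varepsilon\}^{1\pm o(1)}$. In particular, any fixed allowance suffices for a variant of VSRL with a $\sqrt K$ guarantee.

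## 1 Introduction

Information-theoretic analyses of exploration rest on a budget. The agent has a learning target, the information ratio converts its regret into information about that target, and the target contains only so much information [17, 18, 12]. In a complex environment one keeps the budget small by choosing a target that omits most of the environment's detail.

Arumugam and Van Roy [3] let a model-based agent make this choice itself. In episode $k$, their algorithm VSRL finds the least informative random model that is approximately value equivalent [10] to the true one under its posterior. That model carries $\mathcal R_k(D)$ nats, where $D$ is the distortion threshold. Their analysis asserts that $\mathcal R_k(D)$ falls, in expectation, by at least the information gained about the current target. If so, $\mathcal R_1(D)$ would be a budget for the whole sequence of targets. Learning, however, can make the simplest adequate model more complicated.

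**Example 1 (A Coin That Complicates the World).** A bandit has two arms with deterministic rewards, and distortion is the squared sup-norm error. A fair coin is tossed. On tails the rewards are $(1,0.5)$. On heads they are $(0.9,0.4)$ or $(0.9,0.6)$, with equal probability. The fixed model $(1,0.5)$ meets the threshold $D=1/200$, so $\mathcal R_1(D)=0$. Pulling the first arm reveals the coin. After heads, every fixed model has expected distortion at least $2D$. Hence $\mathbb E[\mathcal R_2(D)]>\mathcal R_1(D)$.

Here an observation replenishes the budget once. One might expect such effects to be harmless if the environment class is small, so that no history ever calls for a complicated target. This leads to our question: *if every target is simple, how much can an agent learn about its targets in total?* We show that the budget can be replenished again and again, and we determine the growth exponent of the total, its consequence for regret, and the excess rate needed to stop the growth.

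Sections 2 and 3 fix notation, Section 4 describes the agents, and Section 5 states the results. Related work, discussion, and all proofs appear in the appendix.

## 2 Preliminaries

Logarithms are natural and $[n]=\{1,\dots,n\}$. To *time-share* between two channels is to select one of them with an independent coin. Time-sharing averages the expected distortions and, by convexity, at most averages the mutual informations. We also use two standard variational bounds [16].

**Fact 1.** For every distribution $q$ and every bounded measurable function $\Phi$,
$$\mathbb E[\Phi(X,Y)]-\mathbb E\Big[\log\!\int e^{\Phi(x,Y)}\,\mathbb P(X\in dx)\Big]\le \mathbb I(X;Y)\le \mathbb E\big[D_{\rm KL}(\mathbb P(Y\in\cdot\mid X)\,\|\,q)\big].$$

## 3 Problem Formulation

We use the setting of [3]. An unknown Markov decision process $\mathcal M^\star$, with horizon $H$ and deterministic rewards in $[0,1]$, is drawn from a known prior. In episode $k\in[K]$ the agent executes a policy $\pi^{(k)}$ and observes a trajectory $\tau_k$. The history $H_k$ lists the earlier trajectories and the models the agent sampled; recording the latter does not alter the posterior. A subscript $k$ on $\mathbb P$, $\mathbb E$, or $\mathbb I$ denotes conditioning on the realized history. With $V^\pi_{\mathcal M}$ the expected return of $\pi$ in $\mathcal M$,
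$$\mathrm{BayesRegret}(K)=\mathbb E\sum_{k=1}^K\big(V^\star_{\mathcal M^\star}-V^{\pi^{(k)}}_{\mathcal M^\star}\big).$$

A *target* is a random model obtained from $\mathcal M^\star$ through a channel, which may depend on the history. For a bounded distortion function $d\ge0$ and a threshold $D>0$, a target $\widetilde{\mathcal M}$ is *feasible* in episode $k$ if $\mathbb E_k[d(\mathcal M^\star,\widetilde{\mathcal M})]\le D$. Its *rate* is $\mathbb I_k(\mathcal M^\star;\widetilde{\mathcal M})$, and $\mathcal R_k(D)$ is the least rate of a feasible target. A feasible target is *$\varepsilon$-optimal* if its rate is at most $\mathcal R_k(D)+\varepsilon$. As in [3], we take optimal channels and deterministic optimal policies to exist and to be measurably chosen. This is automatic in our lower bound.

The two distortion functions of [3] are
$$d_{\Pi,\mathcal V}(\mathcal M,\widehat{\mathcal M})=\sup_{\pi\in\Pi,\,V\in\mathcal V}\|\mathcal B^\pi_{\mathcal M}V-\mathcal B^\pi_{\widehat{\mathcal M}}V\|_\infty^2,\qquad d_{Q^\star}(\mathcal M,\widehat{\mathcal M})=\max_{h\in[H]}\|Q^\star_{\mathcal M,h}-Q^\star_{\widehat{\mathcal M},h}\|_\infty^2,$$
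where $\mathcal B^\pi_{\mathcal M}$ is the Bellman operator. We assume that $\Pi$ contains all deterministic decision rules. We also assume that $\mathcal V$ contains the value functions, at every timestep, of all deterministic policies in all models in the prior's support. In a bandit (one state and $H=1$), both distortions equal the squared sup-norm distance between reward vectors.

## 4 Sampling with Recomputed Targets

### 4.1 Total Information

Every agent in this paper has the following form. VSRL is the case in which each target has rate exactly $\mathcal R_k(D)$.

> **Algorithm 1: Sampling with recomputed targets [3].** For $k\in[K]$:
> 1. Choose a feasible target $\widetilde{\mathcal M}_k$.
> 2. Draw $M_k\sim\mathbb P_k(\widetilde{\mathcal M}_k\in\cdot)$, independently of $(\mathcal M^\star,\widetilde{\mathcal M}_k)$ given $H_k$.
> 3. Execute an optimal policy $\pi^{(k)}$ of $M_k$ and update the posterior.

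Define the information gain, the *total information*, and the regret against the target by
$$G_k=\mathbb I_k(\widetilde{\mathcal M}_k;\tau_k,M_k),\qquad \mathcal J_K=\mathbb E\sum_{k=1}^KG_k,\qquad \widetilde\Delta_k=\mathbb E_k\big[V^\star_{\widetilde{\mathcal M}_k}-V^{\pi^{(k)}}_{\widetilde{\mathcal M}_k}\big].$$
The information ratio is $\Gamma_k=\widetilde\Delta_k^2/G_k$, with $0/0=0$. The next fact is Theorem 1 of [3], whose proof uses only feasibility and is unaffected by our results.

**Fact 2.** Under $d_{\Pi,\mathcal V}$, $\ \mathrm{BayesRegret}(K)\le\mathbb E\sum_k\widetilde\Delta_k+2KH\sqrt D$.

If $\Gamma_k\le\overline\Gamma$ for all $k$, the Cauchy–Schwarz inequality therefore gives
$$\mathrm{BayesRegret}(K)\le\sqrt{\overline\Gamma K\mathcal J_K}+2KH\sqrt D.\tag{1}$$
Lemma 6 of [3] asserts that VSRL has $\mathcal J_K\le\mathcal R_1(D)$. The argument treats $\widetilde{\mathcal M}_k$ as feasible in episode $k+1$. As Example 1 shows, it is only feasible on average over the next observation.

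### 4.2 Pricing Distortion

For a *price* $\lambda\ge0$, let
$$\mathcal L_k(\lambda)=\inf_Z\big\{\mathbb I_k(\mathcal M^\star;Z)+\lambda\,\mathbb E_k[d(\mathcal M^\star,Z)]\big\},$$
where $Z$ ranges over all targets. At a fixed price this is a valid budget, as Arumugam and Van Roy showed for bandits [2]. Fixing $D$ instead makes the price fluctuate with the posterior. The following rule respects the threshold in every episode while confining prices to a grid.

> **Algorithm 2: Rounded VSRL with tolerance $\varepsilon>0$.** In step 1 of Algorithm 1:
> 1. For $j=0,1,\dots$, find $Z_j$ attaining $\mathcal L_k(j\varepsilon/D)$, and stop at the first feasible $Z_j$.
> 2. If $j=0$, use $Z_0$. Otherwise time-share between $Z_{j-1}$ and $Z_j$ so that the expected distortion equals $D$.

## 5 Regret Analysis

We formalize the simplicity of all targets with a covering condition.

**Assumption 1.** For some $D'<D$ there are $N$ models such that every model in the prior's support has distortion at most $D'$ to one of them. We write $B=\frac{D}{D-D'}\log N$.

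Under this assumption $\mathcal R_k(D)\le\mathcal R_k(D')\le\log N$ after every history. This gives at once only $\mathcal J_K\le K\log N$.

### 5.1 An Upper Bound on Total Information

**Theorem 1.** *Under Assumption 1 and for any distortion function, VSRL has $\mathcal J_K\le3B\sqrt K$.*

Substituting into (1) gives a regret bound.

**Corollary 1.** *Under Assumption 1, if $\Gamma_k\le\overline\Gamma$ for all $k\in[K]$, then VSRL with $d_{\Pi,\mathcal V}$ has*
$$\mathrm{BayesRegret}(K)\le K^{3/4}\sqrt{3\overline\Gamma B}+2KH\sqrt D.$$

Without a cover, we can use the prior's rate-distortion function at a finer threshold.

**Theorem 2.** *For any prior and any $\delta\in(0,1/2]$, if $\Gamma_k\le\overline\Gamma$ for all $k\in[K]$, then VSRL with $d_{\Pi,\mathcal V}$ has*
$$\mathrm{BayesRegret}(K)\le12K^{3/4}\sqrt{\overline\Gamma\,\mathcal R_1(\delta D)}+2KH(\sqrt D+\delta).$$

### 5.2 A Matching Lower Bound

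Our main result shows that the exponents in Theorem 1 and Corollary 1 cannot be lowered. It concerns bandits, so it applies to $d_{Q^\star}$ and to every $d_{\Pi,\mathcal V}$ at once.

**Theorem 3.** *There is a constant $c$ such that, with $\psi(K)=\exp(c(\log K)^{2/3})$, the following holds for all sufficiently large $K$ and all $0<D\le K^{-2}$. Some finitely supported prior over finite deterministic bandits satisfies Assumption 1 with $D'=0.9D$ and $N=K^{222}$, and under this prior:*

*(a) every agent whose targets are $\varepsilon$-optimal, with $\varepsilon\le1/(\psi(K)\sqrt K)$, has $\mathcal J_K\ge\sqrt K/\psi(K)$;*

*(b) every agent of the form of Algorithm 1 has $\mathrm{BayesRegret}(K)\ge K^{3/4}/\psi(K)$;*

*(c) VSRL has $\Gamma_k\le1$ for all $k\in[K]$ almost surely, however ties are broken.*

For this prior, Corollaries 1 and 2 of [3] would bound the regret of VSRL by $\sqrt{222K\log K}+4$. Those corollaries are therefore false. So are Theorem 2 of [3] and, taking capacity $R=\mathcal R_1(D)$, its Corollaries 3 and 4.

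To see the mechanism, view a target as the line $\lambda\mapsto\text{rate}+\lambda(\text{distortion}-D)$. We want many bounded random lines, each lying below all of its predecessors at the price that prevails when it appears. Let the centered price $x_t$ be a random walk with steps $\sigma_t/\sqrt K$, where the $\sigma_t$ are fair signs, and put $\ell_t(x)=s\,\sigma_t(x-x_{K+1})$. Given the past, $\ell_t(x_t)$ has mean $-s/\sqrt K$, while every earlier line has mean zero at $x_t$. Each new target thus improves on all the old ones, although the sequence as a whole never descends.

This does not yet suffice, because a channel can choose among the lines with partial knowledge of future signs, which is worth about $s^2$. We overcome this by nesting walks at many scales. We then realize the lines in a bandit where each improvement is matched by information about the current target.

### 5.3 Trading Rate for Total Information

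The growth of $\mathcal J_K$ comes from insisting on the very least rate.

**Theorem 4.** *Under Assumption 1 and for any distortion function, the targets of Rounded VSRL are $\varepsilon$-optimal and $\mathcal J_K\le(B+\varepsilon)^2/\varepsilon$ for every $K$. If it uses $d_{\Pi,\mathcal V}$ and its information ratios are at most $\overline\Gamma$, then*
$$\mathrm{BayesRegret}(K)\le(B+\varepsilon)\sqrt{\overline\Gamma K/\varepsilon}+2KH\sqrt D.$$

No other way of using the tolerance does substantially better.

**Corollary 2.** *Let $n=\min\{\sqrt K,1/\varepsilon\}\to\infty$. In the worst case over priors and thresholds with $B\le4440\log n$, the least total information achievable with $\varepsilon$-optimal targets is $n^{1\pm o(1)}$.*

The upper bound is the better of Theorems 1 and 4. The lower bound is Theorem 3(a), applied to the first $\lfloor n^2/\psi(n^2)^2\rfloor$ episodes.

## 6 Conclusion

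A sequence of simple targets need not amount to a simple learning problem. When targets are recomputed at a fixed distortion, the information collected about them can grow like $\sqrt K$, and under a covering condition it grows no faster. An information ratio measured against such targets then certifies regret of order $K^{3/4}$, and no smaller power. A constant allowance of excess rate restores a finite budget while keeping the distortion guarantee in every episode.

## A Related Work

Most information-ratio analyses charge information to a variable chosen before learning begins. It may be the optimal action [17], a satisficing target [18, 12], or a general index of the environment [20]. The surrogates of [7, 11, 15] change between episodes, but they depend on the environment only through a fixed partition, whose entropy bounds the total. In nonstationary bandits the target moves because the environment does [14], whereas our environment is fixed.

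The closest work is that of Arumugam and Van Roy. Their fixed-price analysis [2] is sound, and Lemma 1 below restates its key step. The fixed-distortion guarantee appears in [3] and is repeated in [4]. It is classical that the rate-distortion function need not be concave in the source [1], and that coding with side information calls for unequal distortions across its values [9]. Example 1 illustrates these one-step facts. We know of no earlier work that determines their cumulative effect over a sequence of posteriors.

Our lower bound borrows several standard tools. These are the dual form of the rate-distortion problem [6], the random-sign argument from online prediction [5], secret sharing [19], the Fréchet embedding into $\ell_\infty$ [13], and the elementary bound on intersecting families with no common element, in the tradition of [8]. What we add is the nested construction of Lemma 3 and its realization as a sequence of rate-distortion problems.

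## B Discussion

Theorem 3 concerns what the information ratio certifies. It does not rank the two algorithms: part (b) also applies to Rounded VSRL, whose information ratio must therefore be large on this instance when the tolerance is fixed. VSRL keeps its ratio small by repeatedly learning facts that its targets encode but that do not help it act.

The instance has a very large number of arms, so it does not contradict bounds that scale with the size of the state-action space. We have not determined the best dependence on $\log N$, nor whether the factor $\psi(K)$ can be removed. We make no claim that the dependence on $\delta$ in Theorem 2 is sharp.

## C Proof of Theorem 1

Write $U_k(\lambda)=\mathcal L_k(\lambda)-\mathbb E_k[\mathcal L_{k+1}(\lambda)]$.

**Lemma 1 ([2], Lemmas 1 and 2).** *For every target $Z$ chosen given $H_k$,*
$$\mathbb E_k[\mathbb I_{k+1}(\mathcal M^\star;Z)]=\mathbb I_k(\mathcal M^\star;Z)-\mathbb I_k(Z;\tau_k,M_k),$$
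*and consequently*
$$\mathbb E_k[\mathcal L_{k+1}(\lambda)]\le\mathbb I_k(\mathcal M^\star;Z)+\lambda\mathbb E_k[d(\mathcal M^\star,Z)]-\mathbb I_k(Z;\tau_k,M_k).$$
*If $Z$ attains $\mathcal L_k(\lambda)$, then $0\le\mathbb I_k(Z;\tau_k,M_k)\le U_k(\lambda)$.*

*Proof.* Given $H_k$ and $\mathcal M^\star$, the target is independent of $(\tau_k,M_k)$. Hence $\mathbb I_k(\mathcal M^\star;Z)=\mathbb I_k(\mathcal M^\star,\tau_k,M_k;Z)$, and the chain rule gives the identity. For the inequality, use $Z$ as a candidate in $\mathcal L_{k+1}(\lambda)$ and take expectations. ∎

We prove a localized form of Theorem 1, which we will use again.

**Lemma 2.** *Let $D'<D$, and let $E_k$ be events determined by $H_k$ on which $\mathcal R_k(D')\le R$. With $B=RD/(D-D')$, VSRL satisfies*
$$\mathbb E\sum_{k=1}^KG_k\mathbf 1_{E_k}\le3B\sqrt K\;\mathbb P\Big(\bigcup_{k\le K}E_k\Big).$$

*Proof.* On $E_k$, the function $\mathcal R_k$ is convex, nonincreasing, and finite on $[D',\infty)$. It has a subgradient $-\lambda_k$ at $D$, with $0\le\lambda_k\le R/(D-D')=B/D$. For every $\lambda\ge\lambda_k$,
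$$\mathcal L_k(\lambda)\ge\mathcal L_k(\lambda_k)=\mathcal R_k(D)+\lambda_kD.$$
Lemma 1 with $Z=\widetilde{\mathcal M}_k$ then gives
$$G_k\le\mathcal R_k(D)+\lambda D-\mathbb E_k[\mathcal L_{k+1}(\lambda)]\le(\lambda-\lambda_k)D+U_k(\lambda).$$
Let $m=\lceil\sqrt K\rceil$ and $\lambda^{(j)}=jB/(mD)$ for $j\in[m]$. Rounding $\lambda_k$ up to this grid and using $U_k\ge0$, we obtain on $E_k$
$$G_k\le B/m+\sum_{j=1}^mU_k(\lambda^{(j)}).$$
Let $\kappa$ be the first $k$ for which $E_k$ occurs. For each grid price, telescoping from $\kappa$ gives
$$\mathbb E\sum_kU_k(\lambda)\mathbf 1_{E_k}\le\mathbb E[\mathcal L_\kappa(\lambda)\mathbf 1\{\kappa\le K\}]\le B\,\mathbb P(\kappa\le K),$$
because $\mathcal L_\kappa(\lambda)\le R+(B/D)D'=B$. The total is at most $(K/m+m)B\,\mathbb P(\kappa\le K)$, and $K/m+m\le3\sqrt K$. ∎

Theorem 1 is the case in which $R=\log N$ and each $E_k$ is the sure event. ∎

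## D Proof of Theorem 2

We may assume that $R=\mathcal R_1(\delta D)$ is finite. Let $Z$ attain it, and put $I_k=\mathbb I_k(\mathcal M^\star;Z)$ and $D_k=\mathbb E_k[d(\mathcal M^\star,Z)]$. Markov's inequality gives $\mathbb P(D_k>D/2)\le2\delta$. Since $\widetilde\Delta_k\le H$, episodes with $D_k>D/2$ contribute at most $2\delta KH$ to $\mathbb E\sum_k\widetilde\Delta_k$.

In the remaining episodes $\mathcal R_k(D/2)\le I_k$. For $j\ge0$, let
$$E_{k,j}=\{D_k\le D/2,\ 2^jR<I_k\le2^{j+1}R\},$$
omitting the lower bound on $I_k$ when $j=0$. By Lemma 1, $I_k$ is a nonnegative supermartingale starting at $R$, so the maximal inequality gives $\mathbb P(\bigcup_kE_{k,j})\le2^{-j}$. Lemma 2 with $D'=D/2$ yields $\mathbb E\sum_kG_k\mathbf 1_{E_{k,j}}\le12R\sqrt K$. By Cauchy–Schwarz,
$$\mathbb E\sum_k\widetilde\Delta_k\mathbf 1_{E_{k,j}}\le\sqrt{\overline\Gamma\cdot2^{-j}K\cdot12R\sqrt K}.$$
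Sum over $j$, use $\sqrt{12}/(1-2^{-1/2})<12$, and apply Fact 2. ∎

## E Proof of Theorem 3

Throughout this section $K$ is sufficiently large.

### E.1 A Sequence of Lines, Each Below Its Predecessors

**Lemma 3.** *There are a number $\gamma$ and a finite-valued random variable $\sigma$ with the following properties. The variable $\sigma$ determines an integer $T\in[K]$ and, for each $t\le T$, an observation $O_t$, a point $x_t\in[-1,1]$, and a line $\ell_t(x)=\alpha_t+\eta_tx$ with $|\alpha_t|\le1$ and $|\eta_t|\le1/100$. The observations $O_{<t}$ determine whether $t\le T$. If $t\le T$, they also determine $x_t$, and*
$$\mathbb E[\eta_t\mid O_{<t}]=0,\qquad\mathbb E\big[e^{\ell_t(x_t)-\ell_u(x_t)}\mid O_{<t}\big]\le1-\gamma\quad\text{for all }u<t.\tag{2}$$
*Moreover, $\mathbb E[T]\ge Ke^{-O((\log K)^{2/3})}$ and $K^{-1/2}e^{-O((\log K)^{2/3})}\le\gamma\le K^{-1/2}$.*

*Proof.* Set
$$q=\lceil(\log K)^{1/3}\rceil,\quad b=2^q,\quad h=q+3,\quad L=\Big\lfloor\frac{\log_2K}{2q}\Big\rfloor,$$
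$$s_r=2^{-r-7},\qquad w_j=(32b)^{-j-2h-2},\qquad\gamma=s_Lw_L/4.$$
Then $b^{2L}\le K<b^{2L+2}$, and both $L$ and $h\log(32b)$ are $O((\log K)^{2/3})$. The bounds on $\gamma$ follow.

*The walks.* Take the complete ordered $b^2$-ary tree of depth $L$, and give each non-root node $v$ an independent fair sign $\sigma(v)$. Let $p(v)$ be the sum of the signs of its earlier siblings. The root is *active*. Another node is active if its parent is active and if it and all its earlier siblings have $|p|<b$. Thus the active children of a node perform a simple random walk, stopped at $\pm b$ or after $b^2$ steps. For an active $v$, let $f(v)$ be the sum of the signs of $v$ and its later active siblings. Then $p(v)+f(v)\in[-b,b]$ is the endpoint of the walk.

Let $\nu$ be the length of one such walk and $S$ its endpoint. We have $\mathbb E\nu=\mathbb ES^2\ge b^2\,\mathbb P(|S|=b)$ and also $\mathbb E\nu\ge b^2\,\mathbb P(|S|<b)$, so $\mathbb E\nu\ge b^2/2$. Let $T$ be the number of active leaves. Then $T\le K$ and $\mathbb ET\ge(b^2/2)^L$, as required.

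*The observations.* Order the active leaves from left to right. The observation $O_t$ reads the sign of the $t$th one. If that sign ends the walk among its siblings, $O_t$ also reads the sign of the parent, and continues upward in the same way. Hence $O_{<t}$ determines whether a $t$th active leaf exists. If it does, let $v_1,\dots,v_L$ be the path to it. The signs read so far are those of the active nodes strictly to the left of this path, and all other signs remain independent and fair.

Given $O_{<t}$, therefore, each $p(v_j)$ is known and the pairs $(\sigma(v_j),f(v_j))$ are independent across $j$. By optional stopping, $f(v_j)$ has mean $0$ and $\sigma(v_j)f(v_j)$ has mean $1$.

*The lines.* With all indices ranging in $[L]$, define
$$x_t=\sum_jw_jp(v_j),\qquad\ell_t(x)=\sum_rs_r\sigma(v_r)\Big(x-\sum_{j\le r}w_jp(v_j)-\sum_{r-h\le j\le r}w_jf(v_j)\Big).$$
The bounds on $x_t,\alpha_t,\eta_t$ and the first part of (2) are immediate.

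Fix $u<t$. Let $v'_1,\dots,v'_L$ be the path to the $u$th active leaf, and let $i$ be the first level at which $v'_i\ne v_i$. In $W=\ell_t(x_t)-\ell_u(x_t)$ the terms with $r<i$ cancel. So $W=\Sigma(v)-\Sigma(v')$, where for $y\in\{v,v'\}$,
$$\Sigma(y)=\sum_{r\ge i}s_r\sigma(y_r)\sum_jw_jc_{r,j}(y),$$
$$c_{r,j}(y)=p(v_j)-p(y_j)\mathbf 1\{j\le r\}-f(y_j)\mathbf 1\{r-h\le j\le r\}.$$
Always $|c_{r,j}(y)|\le2b$, and $c_{r,j}(y)=0$ for $j<i-h$. Therefore
$$|W|\le2\cdot2s_i\cdot2b\cdot2(32b)^hw_i=\tfrac12(32b)^{h+1}s_iw_i,\qquad\text{so}\qquad W^2\le s_iw_i/4.$$

Now condition on $O_{<t}$. In $\Sigma(v)$ only the terms with $j=r$ have nonzero mean, so $\Sigma(v)$ has mean $-\sum_{r\ge i}s_rw_r\le-s_iw_i$.

In $\Sigma(v')$ the signs $\sigma(v'_r)$ are known. For $j<i$, the coefficient $c_{r,j}(v')$ is $0$ or $-f(v_j)$. For $j=i$ and $r\le i+h$ it equals $-f(v_i)$, because $v_i$ and $v'_i$ belong to the same walk. All these coefficients have mean zero. The other terms sum in absolute value to at most
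$$2b\Big(w_i\sum_{r>i+h}s_r+\sum_{r\ge i}s_r\sum_{j>i}w_j\Big)\le2b\Big(\frac{s_iw_i}{8b}+\frac{4s_iw_i}{32b}\Big)=\frac{s_iw_i}2.$$
So $W$ has conditional mean at most $-s_iw_i/2$. Since $e^W\le1+W+W^2$ for $|W|\le1$, the conditional mean of $e^W$ is at most $1-s_iw_i/4\le1-\gamma$. ∎

### E.2 The Bandit

Set
$$m=\lceil4/\gamma\rceil+1,\quad\Lambda=100\log K,\quad n=K^{220},\quad\Delta=\sqrt{\gamma/80},\quad r_0=\sqrt{0.9D}.$$
Then $m\le5/\gamma\le K$. Both $\Delta$ and $\sqrt D/\Delta$ tend to zero as $K$ grows, uniformly over $D\le K^{-2}$. For $t\le T$, let
$$\mu_t=\exp(-2\Lambda+\Lambda\eta_t-\alpha_t)\in[K^{-202},K^{-198}],\qquad n_t=\lceil n\mu_t\rceil.$$
Thus $n_t\le K^{22}$ and $1\le n_t/(n\mu_t)\le1+K^{-18}$.

**The parameter.** The unknown parameter $\theta$ consists of the following.

- Independently: $\sigma$ from Lemma 3, an arm $A^\star$ uniform on $[K^2]$, keys $C_1,\dots,C_K$ uniform on $[m]$, and a label $X$ uniform on $[n]$. We put $C_0=1$.
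- Given these, independent uniformly random subsets $S_{t,\xi}\subseteq[n]$ of size $n_t$, for $t\le T$ and $\xi\in[m]$.
- Given all the above, independent polynomials $P_1,\dots,P_K$ over a finite field, with $P_t$ uniform among those of degree less than $t$ whose value at $0$ is the $t$th secret.

The $t$th *secret* is $(O_t,C_t)$ for $t<T$, is $(O_T,C_T,A^\star)$ for $t=T$, and is blank for $t>T$. The field is large enough to encode the secrets and to identify $[K^2]$ with a set of nonzero elements. Let $\Theta$ be the finite support of $\theta$.

**The metric.** Form a bipartite graph between $\Theta$ and two kinds of *codewords*, with edge lengths $e(\theta,z)$.

- A *cover codeword* $(j,i)\in[K^2]\times[n]$ is adjacent to $\theta$ if $(A^\star,X)=(j,i)$. The edge has length $r_0$.
- A *stage-$t$ codeword* $(j,t,c,\xi,i)\in[K^2]\times[K]\times[m]^2\times[n]$ is adjacent to $\theta$ if
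$$A^\star=j,\quad t\le T,\quad C_{t-1}=c,\quad C_t\ne\xi,\quad i\in S_{t,\xi}.$$
The edge has length $\sqrt{(1+\eta_t)D}$.

All lengths lie in $[r_0,2r_0)$, and each $\theta$ has between $2$ and $K^{24}$ neighbors. Let $\rho$ be the shortest-path metric, truncated at $4r_0$.

**The rewards.** There is a *main arm* for each $a\in[K^2]$, with reward
$$\tfrac12+\Delta\mathbf 1\{a=A^\star\}+\mathrm{code}(P_1(a),\dots,P_K(a)),$$
where $\mathrm{code}$ is a fixed injection into $[0,\sqrt D/2]$. There is also an *auxiliary arm* for each $\theta'\in\Theta$, with reward $\rho(\theta,\theta')$. The auxiliary arms ensure that the reward vectors of $\theta$ and $\theta'$ are at sup-norm distance at least $\rho(\theta,\theta')$. We may therefore identify $\theta$ with its reward vector. Norms below are sup-norms.

Associate with a codeword $z$, whose first entry is $j$, the model $y_z$ that pays $\frac12+\Delta\mathbf 1\{a=j\}$ at main arm $a$ and $\rho(z,\theta')$ at auxiliary arm $\theta'$. By the triangle inequality, $\|\theta-y_z\|\le e(\theta,z)$ whenever $z$ is adjacent to $\theta$. The cover codewords thus verify Assumption 1 with $D'=0.9D$ and $N=K^{222}$.

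**The posterior.** After any history of main-arm pulls, $X$ and the sets $S_{t,\xi}$ keep their prior law given the other components of $\theta$. Hence, for distinct codewords $z$ and $z'$,
$$\mathbb P_k(\theta\text{ is adjacent to }z)\le K^{-198},\qquad\mathbb P_k(\theta\text{ is adjacent to both }z,z')\le K^{-396}.\tag{3}$$

Call episode $k$ *live at stage $t$* if the arms pulled so far form a set of $t-1$ main arms, none of which is $A^\star$, and $t\le T$. The reward of a main arm $a$ reveals exactly whether $a=A^\star$ and the values $P_u(a)$. Values at $t-1$ distinct nonzero points determine $P_u(0)$ for $u<t$. For $u\ge t$ they are uniform, whatever the secret. So liveness is determined by the history.

In a live episode, consequently, $\sigma$, $A^\star$, and $(C_u)_{u\ge t}$ are independent under $\mathbb P_k$. The variable $\sigma$ has its prior law given $O_{<t}$. The arm $A^\star$ is uniform on the $N_t=K^2-t+1$ unpulled main arms. The keys $C_u$ are known for $u<t$, and are independent and uniform for $u\ge t$.

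### E.3 Comparing Arbitrary Models with Codewords

A target may output any reward vector. The next lemma shows that doing so is hardly better than outputting a codeword.

**Lemma 4.** *For every reward vector $y$ there are a codeword $z(y)$ and a list of at most $K^{48}$ pairs of distinct codewords such that each $\theta\in\Theta$ satisfies one of the following:*

*(i) $\|\theta-y\|\ge2r_0$;*

*(ii) $\theta$ is adjacent to $z(y)$ and $\|\theta-y\|\ge e(\theta,z(y))$;*

*(iii) $\theta$ is adjacent to both members of a listed pair.*

*Proof.* Let $\mathcal N=\{\theta:\|\theta-y\|<2r_0\}$, which we may assume is nonempty. Any two of its members have $\rho<4r_0$, and so have a common neighbor.

Suppose that no codeword is adjacent to all of $\mathcal N$. Fix $\theta_0\in\mathcal N$ and, for each neighbor $z$ of $\theta_0$, fix some $\theta_z\in\mathcal N$ not adjacent to $z$. List the pairs $(z,z')$ with $z$ adjacent to $\theta_0$ and $z'$ adjacent to $\theta_z$. Each member of $\mathcal N$ shares some $z$ with $\theta_0$ and some $z'$ with $\theta_z$, so it satisfies (iii). Here $z(y)$ is arbitrary.

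Otherwise, let $z(y)=z$ be adjacent to all of $\mathcal N$. If every member satisfies (ii), we are done. If not, take $\theta_0\in\mathcal N$ with $\|\theta_0-y\|<e(\theta_0,z)$, and list the pairs $(z,z')$ with $z'\ne z$ adjacent to $\theta_0$. Any $\theta\in\mathcal N$ that violates (iii) differs from $\theta_0$ and has $z$ as its only common neighbor with $\theta_0$. Then $\rho(\theta,\theta_0)=e(\theta,z)+e(\theta_0,z)$, and the triangle inequality gives $\|\theta-y\|>e(\theta,z)$. ∎

These choices depend on finitely many comparisons, so $z(\cdot)$ can be taken to be measurable.

### E.4 Every Nearly Optimal Target Is Informative About the Next Key

**Lemma 5.** *In an episode that is live at stage $t$, every $(\gamma/100)$-optimal target $Y$ has $\mathbb I_k(Y;C_t)\ge\gamma/10$.*

*Proof.* Put $\lambda=(\Lambda+x_t)/D$. The definition of $\mu_u$ gives, for every $u\le T$,
$$\mu_u\,e^{-\lambda(1+\eta_u)D}=e^{-3\Lambda-x_t-\ell_u(x_t)}.\tag{4}$$
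Define
$$F(\theta)=\frac{m-1}{mN_t}\,\mu_t\,e^{-\lambda(1+\eta_t)D}.$$
By (4), $1/F\le K^{303}$.

*Step 1: an upper bound on the rate.* Draw $\xi$ uniformly from $[m]\setminus\{C_t\}$, then draw $i$ uniformly from $S_{t,\xi}$, and output $y_z$ for $z=(A^\star,t,C_{t-1},\xi,i)$. This target is feasible because $\mathbb E_k\eta_t=0$. Apply the upper bound of Fact 1 with the uniform distribution on the $N_tmn$ possible codewords:
$$\mathcal R_k(D)\le\mathbb E_k\log\frac{N_tmn}{(m-1)n_t}\le-\mathbb E_k\log F-\lambda D.\tag{5}$$

*Step 2: the codewords.* For a codeword $z$, let
$$\omega(z)=\mathbb E_k\big[\mathbf 1\{\theta\text{ is adjacent to }z\}\,e^{-\lambda e(\theta,z)^2}/F\big].$$
A cover codeword has $\omega(z)\le K^{-220}e^{-0.9(\Lambda-1)}K^{303}\le3K^{-7}$. For $z=(j,u,c,\xi,i)$, the form of the posterior and (4) give
$$\omega(z)\le(1+K^{-18})\,\frac m{m-1}\,\mathbb P_k(C_{u-1}=c,\ C_u\ne\xi)\;\mathbb E_k\big[\mathbf 1\{u\le T\}e^{\ell_t(x_t)-\ell_u(x_t)}\big].$$
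There are three cases.

- If $u=t$, the probability is at most $(m-1)/m$, so $\omega(z)\le1+K^{-18}$.
- If $u<t$, then (2) gives $\omega(z)\le(1+K^{-18})(1+\gamma/4)(1-\gamma)\le1-\gamma/2$.
- If $u>t$, the key $C_{u-1}$ is still uniform, so $\omega(z)\le2e^3/(m-1)\le1/2$.

Hence $\omega(z)\le1-\gamma/2$ for every codeword that is not of stage $t$.

*Step 3: arbitrary outputs.* Call $y$ *current* if $z(y)$ is a stage-$t$ codeword, and in that case let $\xi(y)$ be its entry $\xi$. Define
$$\chi(\theta,y)=\mathbf 1\{y\text{ is current and }C_t=\xi(y)\},\qquad\Phi(\theta,y)=\chi(\theta,y)-\lambda\|\theta-y\|^2-\log F(\theta).$$
Fix $y$, and split $\mathbb E_ke^{\Phi(\theta,y)}$ according to Lemma 4. Case (i) contributes at most $e^{1-3.6(\Lambda-1)}K^{303}=e^{4.6}K^{-57}$. In case (ii), adjacency forces $\chi=0$, so the contribution is at most $\omega(z(y))$. By (3), case (iii) contributes at most $eK^{303+48-396}=eK^{-45}$. Using $\log x\le x-1$,
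$$\log\mathbb E_ke^{\Phi(\theta,y)}\le K^{-17}-\frac\gamma2\mathbf 1\{y\text{ is not current}\}.$$
Let $\pi_0=\mathbb P_k(Y\text{ is not current})$ and $\pi_1=\mathbb E_k\chi(\theta,Y)$. The lower bound of Fact 1, the feasibility of $Y$, and (5) give
$$\mathbb I_k(\theta;Y)\ge\mathcal R_k(D)+\pi_1+\gamma\pi_0/2-K^{-17}.$$
Since $Y$ is $(\gamma/100)$-optimal, $\pi_1\le\gamma/50$ and $\pi_0\le1/25$.

*Step 4: information about the key.* The function $\chi$ depends on $\theta$ only through $C_t$. Applying Fact 1 to $(C_t,Y)$ with the test function $-\chi$,
$$\mathbb I_k(Y;C_t)\ge-\pi_1-(1-\pi_0)\log\Big(1-\frac{1-e^{-1}}m\Big)\ge-\frac\gamma{50}+\frac{24}{25}(1-e^{-1})\frac\gamma5\ge\frac\gamma{10}.\qquad∎$$

### E.5 Completing the Proof

**The number of live episodes.** Consider a live episode with any feasible target $Y$. The pulled arm $a_k$ is the best arm of an independent copy of $Y$. We record three consequences.

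- If $\|Y-\theta\|<\Delta/4$, the best arm of $Y$ is $A^\star$, which is unpulled. By Markov's inequality, $a_k$ is an unpulled main arm with probability at least $1-16D/\Delta^2\ge1/2$.
- If $\|Y-\theta\|<1/5$, every best arm of $Y$ is a main arm. So $a_k$ is auxiliary with probability at most $25D$.
- By independence, $\mathbb P_k(a_k=A^\star)\le1/(K^2-K)$.

Since $D\le K^{-2}$, the probability that $A^\star$ or an auxiliary arm is pulled in some live episode is at most $27/K$. Outside this event the first $T$ episodes are all live, because each episode advances the stage by at most one. The expected number of live episodes is therefore at least $\mathbb ET-27\ge\mathbb ET/2$.

**Part (a).** Suppose $\varepsilon\le\gamma/100$. In a live episode at stage $t$, pulling a new main arm reveals the $t$th secret and hence $C_t$. Lemma 5 gives
$$G_k=\mathbb I_k(Y;\tau_k\mid M_k)\ge\gamma/20.$$
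Thus $\mathcal J_K\ge\gamma\,\mathbb ET/40$.

**Part (b).** Every arm other than $A^\star$ loses at least $\Delta-\sqrt D/2$. Each live episode therefore has expected regret at least $\Delta/2$, and $\mathrm{BayesRegret}(K)\ge\Delta\,\mathbb ET/4$. With the bounds of Lemma 3, parts (a) and (b) follow for a suitable constant $c$.

**Part (c).** Fix any history of main-arm pulls, and let $Y$ be a target of rate exactly $\mathcal R_k(D)$. By Lemma 4 and (3), every fixed $y$ has expected distortion at least $3.6D(1-K^{-198}-K^{-348})>D$. So every feasible target has positive rate.

Let $\zeta$ be the diameter of the posterior's support. We claim that $Y$ is almost surely within distance $\zeta$ of that support. If not, replace all outputs farther away by one fixed point of the support. This does not raise the rate, and it strictly lowers the expected distortion. Time-sharing slightly with a constant output then gives a feasible target of strictly smaller rate, a contradiction.

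Since $\zeta\le2\Delta$, the model $Y$ gives each main arm at least $\frac12-2\Delta$ and each auxiliary arm at most $4r_0+2\Delta$. By induction, VSRL almost surely never pulls an auxiliary arm.

In a live episode, it follows that
$$0\le\widetilde\Delta_k\le\Delta+\sqrt D/2+2\,\mathbb E_k\|Y-\theta\|\le2\Delta.$$
Hence $\Gamma_k\le4\Delta^2/(\gamma/20)=1$.

In an episode that is not live, $A^\star$ is known, because either it has been pulled or the $T$th secret has been revealed. Then $\zeta\le4r_0$, and $A^\star$ is almost surely the unique best arm of both $Y$ and $M_k$. So $\widetilde\Delta_k=0$ and $\Gamma_k=0$. ∎

## F Proof of Theorem 4

Write $\lambda_j=j\varepsilon/D$, and let $I_j$ and $D_j$ be the rate and expected distortion of $Z_j$ in episode $k$. Put $j^\star=\lfloor B/\varepsilon\rfloor+1$. Since $\lambda_{j^\star}>B/D$, Assumption 1 gives
$$\lambda_{j^\star}D_{j^\star}\le\mathcal L_k(\lambda_{j^\star})\le\log N+\lambda_{j^\star}D'\le\lambda_{j^\star}D\le B+\varepsilon.\tag{6}$$
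Thus $Z_{j^\star}$ is feasible, and the search stops at some $j\le j^\star$.

If $j=0$, the target has rate zero and $G_k=0$. Otherwise, let $a$ be the weight placed on $Z_j$, so that
$$a(D-D_j)=(1-a)(D_{j-1}-D)\le D.$$
Comparison with a target attaining $\mathcal R_k(D)$ gives $I_i\le\mathcal R_k(D)+\lambda_i(D-D_i)$ for $i\in\{j-1,j\}$. The time-shared target therefore has rate at most
$$aI_j+(1-a)I_{j-1}\le\mathcal R_k(D)+(\lambda_j-\lambda_{j-1})\,a(D-D_j)\le\mathcal R_k(D)+\varepsilon.$$

By convexity of mutual information, Lemma 1, and $U_k(0)=0$,
$$G_k\le aU_k(\lambda_j)+(1-a)U_k(\lambda_{j-1})\le\sum_{i=1}^{j^\star}U_k(\lambda_i).$$
Telescoping over $k$ and applying (6) gives
$$\mathcal J_K\le\sum_{i=1}^{j^\star}\mathcal L_1(\lambda_i)\le j^\star(B+\varepsilon)\le(B+\varepsilon)^2/\varepsilon.$$
The regret bound follows from (1). ∎
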